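\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand\pr[1]{\mathsf{#1}}
\newcommand\kw[1]{\mathbf{#1}}
\newcommand\poly{\mathrm{poly}}
\newcommand\push{\mathrm{push}}
\newcommand\pop{\mathrm{pop}}
\newcommand\rew{\mathrm{rew}}
\newcommand\col{\mathrm{collapse}}
\newcommand\ctl{\mathbb{P}}
\newcommand\sys{\mathcal{G}}
\newcommand\ta{\mathcal{T}}
\newcommand\fork{\xrightarrow{+}}
\newcommand\join{\xrightarrow{-}}

\title{The Complexity of Context Bounding for Annotated Stack Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ground annotated stack tree rewrite systems, due to Hague and Penelle, describe
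higher-order programs whose threads fork, inherit their parent's stack, and
join. Reachability is $n$-EXPTIME-complete at order $n$. It remains decidable
when the threads share a global state that changes at most $\iota$ times, but
the complexity of this extension was not determined.

We show that it is $n$-EXPTIME-complete when $\iota$ is written in unary and
$(n+1)$-EXPTIME-complete when $\iota$ is written in binary. The running time
must be $n$-fold exponential in a power of $\iota$, even if any elementary
factor in the size of the system is allowed. The binary lower bound needs only
one thread that writes to the global state. For such single-writer systems of
order $n \geq 2$, with targets that test only the global state and the control
states of the leaves, forbidding joins saves exactly one exponential.
\end{abstract}

\section{Introduction}

Many programming languages let a computation be split into concurrent tasks and
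resumed once they have all finished. In JavaScript one may write
\begin{verbatim}
    await Promise.all(jobs.map(async job => { ..poll status.. }));
\end{verbatim}
Each task here receives the closure of the code that created it, may create
tasks of its own, and may watch a shared variable such as \verb+status+. The
tasks have no control over when this variable is updated, and can miss any
number of its values.

Hague and Penelle~\cite{HP15} model higher-order programs with fork and join as
\emph{ground annotated stack tree rewrite systems (GASTRS)}. Without shared
variables, they compute the configurations that can reach a regular target in
$n$-EXPTIME at order $n$, and they show that this is optimal. They then add a
global state, and prove decidability when it changes at most $\iota$ times.
Their procedure runs saturation once per change and enlarges the automaton each
time. No complexity is stated for it. Since a context-bounded analysis gains
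coverage by raising $\iota$, it is natural to ask how far the dependence on
$\iota$ can be improved.

\paragraph*{Contributions}
We answer this question at every order $n \geq 1$. Write $\exp_n$ for a tower of
$n$ exponentials, and $|I|$ for the size of the input without the bound.

Our main result is a lower bound (Theorem~\ref{thm:lower}). With $\iota$ in
binary, context-bounded reachability is $(n+1)$-EXPTIME-hard. This holds without
collapse, with six global states, and with a single writing thread that
broadcasts a predetermined word. More generally, the problem is
$(n+j)$-EXPTIME-hard for bounds $\iota = \exp_j(k)$. It follows that no algorithm
runs in time $f(|I|) \cdot \exp_n(\iota^{o(1)})$ with $f$ elementary
(Corollary~\ref{cor:param}).

The difficulty is that a run in the reduction must perform far more than $\iota$
tests on its stacks, so almost all tests are made by threads that never write.
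These threads may miss signals, and they can never observe that something has
\emph{not} happened. We show that they can nevertheless test two numbers
$x, y < N$ for equality, using the subword relation
\begin{equation} \label{eq:key}
    a^{N-1-x} \;\; \underbrace{a^{y} \, b^{N-1-y}}_{\text{child}} \;\; b^{x}
    \ \sqsubseteq\ a^{N-1} b^{N-1}
    \qquad \text{iff} \qquad x = y \ .
\end{equation}
The signals that depend on $x$ are read before a child starts and after it is
joined, while the child reads those that depend on $y$. Any number of these
tests can share one broadcast of $a^{N-1}b^{N-1}$.

Next, we give a matching upper bound (Theorem~\ref{thm:upper}). The global
context-bounded problem of~\cite{HP15} can be solved in time
$\exp_n(\poly(|I| + \iota))$. Thus reachability with $\iota = \exp_j(k)$ is
$(n+j)$-EXPTIME-complete for all $j \geq 0$.

Lastly, we show that joins cause the extra exponential
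(Theorem~\ref{thm:nojoin}). Take $n \geq 2$, a binary bound, a single writer, and
a target that tests only the global state and the control states of the leaves.
Then reachability is $(n+1)$-EXPTIME-complete with joins and
$n$-EXPTIME-complete without them. When there is no global state, joins make no
such difference~\cite{HP15}.

\paragraph*{Related Work}
Stack trees were introduced by Penelle~\cite{P15}. To our knowledge, the best
previous lower bound for our problem is the $n$-EXPTIME-hardness that already
holds for $\iota = 0$~\cite{HP15}.

Context bounding is due to Qadeer and Rehof~\cite{QR05}. Hague studies related
restrictions for a fixed number of collapsible stacks~\cite{H13}. Ground tree
rewrite systems have fork and join but do not copy stacks, and their weakly
synchronised version has an NP-complete reachability problem~\cite{L12,HL16}.
Atig \textit{et al.}~\cite{ABQ11} bound the context switches of each thread in a
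model where new threads start with a fresh stack and are never joined. Baumann
\textit{et al.}\ show that this problem is 2EXPSPACE-complete for unary bounds
and 3EXPSPACE-complete for binary ones~\cite{BMTZ20,BMTZ22}. There the total
amount of communication is unbounded. Readers that miss values also occur in
stage-bounded analysis~\cite{ABKS14} and in parameterised systems, where Fortin
\textit{et al.}\ force exponentially many values to be read without
loss~\cite{FMW16}.

We borrow two techniques. The nested counters in our reduction go back to
Stockmeyer~\cite{S74}. We follow Cachat and Walukiewicz~\cite{CW07} in how they
are checked, how they encode a Turing machine, and how each order of the stack
compares one further level of them (see also Engelfriet~\cite{E91}). The new
ingredient is the comparison by~(\ref{eq:key}) on which this recursion ends.
Section~\ref{sec:nojoin} uses the order reduction of Walukiewicz~\cite{W01} and
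Hague \textit{et al.}~\cite{HMOS08}, to which we add the observation that a small
family of claims suffices.

\section{Preliminaries}

Let $\exp_0(x) = x$ and $\exp_{i+1}(x) = 2^{\exp_i(x)}$. We write
$u \sqsubseteq w$ when $u$ can be obtained by deleting letters of $w$. The order
$n \geq 1$ is a constant throughout, and hardness is with respect to
polynomial-time reductions. The model is that of~\cite{HP15}.

\subsubsection*{Annotated Stacks}

An order-$1$ stack is a sequence of characters from a finite alphabet $\Sigma$,
each of which may be annotated with a stack of order at most $n$. For
$2 \leq l \leq n$, an order-$l$ stack is a sequence of order-$(l-1)$ stacks. All
stacks are finite and are written with the top on the left. The order-$n$ stack
with top element $v$ and remainder $s$ is written $v :_n s$. The operations are
as follows.
\begin{itemize}
\item $\rew_{a \to b}$ applies when the top character is $a$. It changes this
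    character to $b$ and keeps its annotation.
\item $\push^l_1$, for $1 \leq l \leq n$, duplicates the top character. The new
    copy is annotated with the topmost order-$l$ stack less its top element.
\item $\push_l$, for $2 \leq l \leq n$, duplicates the topmost order-$(l-1)$
    stack.
\item $\pop_l$, for $1 \leq l \leq n$, removes the top element of the topmost
    order-$l$ stack.
\item $\col_l$, for $2 \leq l \leq n$, applies when the top character has an
    order-$l$ annotation, which then replaces the topmost order-$l$ stack.
\end{itemize}
No operation uses order-$1$ annotations, so we ignore them. As usual, an
operation is undefined if its result has no top character. We write $\bot_n$ for
the order-$n$ stack containing just the character $\#$.

\subsubsection*{Stack Tree Rewrite Systems}

Let $\ctl$ be a finite set of control states. A \emph{stack tree} is a finite
ordered tree with an order-$n$ stack at each node and, in addition, a control
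state at each leaf. There are three kinds of tree operation.
\begin{itemize}
\item $p \xrightarrow{\sigma} p'$ changes a leaf $(p, s)$ to $(p', \sigma(s))$.
\item The \emph{fork} $p \fork (p_1, \ldots, p_e)$ turns a leaf $(p,s)$ into an
    internal node with stack $s$ and children $(p_1, s), \ldots, (p_e, s)$.
\item The \emph{join} $(p_1, \ldots, p_e) \join p$ applies to a node with stack
    $s$ whose children are $e$ leaves with control states $p_1, \ldots, p_e$. It
    deletes the children, and the node becomes the leaf $(p,s)$.
\end{itemize}
The states on the left of an operation are its \emph{inputs} and those on the
right its \emph{outputs}. An application \emph{consumes} one leaf per input and
\emph{produces} one leaf per output.

An order-$n$ GASTRS is given by $\Sigma$, $\ctl$ and a finite set of tree
operations. A GASTRS \emph{with global state} has, instead of operations, rules
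$(g, \theta, g')$ where $g$ and $g'$ belong to a finite set of global states.
Such a rule gives a step $(g,t) \to (g',t')$ when one application of $\theta$
turns $t$ into $t'$. The step is a \emph{change} if $g \neq g'$.

\subsubsection*{Regular Sets}

A \emph{stack tree automaton} has a finite set of states that includes $\ctl$,
and transitions $q \leftarrow_{i/e} (q', r)$ with $q'$ not final. Here $r$ is a
state of an auxiliary automaton and defines a set of stacks. We will not need the
structure of the auxiliary automaton. A run labels each leaf by its control
state. It may label a node with $e$ children by $q$ if, for each $i$, there is a
transition $q \leftarrow_{i/e} (q', r)$ such that the $i$th child is labelled
$q'$ and its stack is accepted from $r$. The run is accepting if a final state
could label an imaginary parent whose only child is the root.

\begin{theorem}[Hague and Penelle~{\cite[Theorem 4.1]{HP15}}] \label{thm:hp}
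From an order-$n$ GASTRS $\sys$ without global state and a stack tree automaton
$\ta$, one can compute in time $\exp_n(\poly(|\sys| + |\ta|))$ a stack tree
automaton for the trees from which some tree accepted by $\ta$ is reachable.
\end{theorem}

Membership for these automata can be tested in polynomial time~\cite{HP15}.

\subsubsection*{Context Bounding}

A \emph{target} consists of an automaton $\ta^0_g$ for each global state $g$, and
contains the configurations $(g,t)$ such that $\ta^0_g$ accepts $t$.

\begin{definition}[Context-Bounded Reachability]
The input consists of a bound $\iota$ and an instance $I$, which is an order-$n$
GASTRS with global state together with a target. The \emph{global problem} asks,
for each $g$, for an automaton accepting those $t$ such that $(g,t)$ reaches the
target with at most $\iota$ changes. In the \emph{decision problem}, $I$ also
names $g_0$ and $p_0$. It asks whether there is such a run from global state
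$g_0$ and the one-node tree $(p_0, \bot_n)$.
\end{definition}

A \emph{simple} target is given by a global state $g_f$ and a set
$F \subseteq \ctl$. It asks that the global state be $g_f$ and that all leaves
have control states in $F$. Since the rules bound the arity of reachable trees,
this is expressed by an automaton of polynomial size. Taking $F = \ctl$ gives
reachability of a global state.

\begin{definition}[Single-Writer Systems]
An instance of the decision problem is \emph{single-writer} if $\ctl$ is
partitioned into \emph{writer} and \emph{reader} states, $p_0$ is a writer state,
and each rule either has exactly one writer input and one writer output, or
mentions only reader states and leaves the global state unchanged.
\end{definition}

\section{The Lower Bound} \label{sec:lower}

\begin{theorem}[Lower Bound] \label{thm:lower}
Let $n, j \geq 1$. The order-$n$ decision problem with $\iota = \exp_j(k)$, for
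$k$ given in unary, is $(n+j)$-EXPTIME-hard. This holds for reachability of a
global state, without collapse, and with forks and joins of arity two. When
$j = 1$ it holds for single-writer systems with six global states.
\end{theorem}

The case $j = 1$ gives hardness for bounds written in binary. In the reduction,
the root forks a broadcaster and a reader. The broadcaster displays the letters
of a word $W$ in the global state, one after the other. The reader and its
descendants do the rest of the work. We begin with a small language in which to
program them.

\subsection{Reader Programs}

\begin{definition}[Reader Programs]
A \emph{reader program} over an alphabet $\Gamma$ of \emph{signals} is a finite
set of productions of the forms below, where $A, B, C$ are procedure names,
$\gamma \in \Gamma$, and $\sigma$ is a stack operation. The relation
$w \models (A,s)$, between words $w \in \Gamma^*$, names and stacks, is the least
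one that holds whenever there is a production
\[
\begin{array}{ll}
    A \to \kw{skip}, & \\
    A \to \kw{read}\ \gamma & \text{and $\gamma$ occurs in $w$,} \\
    A \to \sigma . B & \text{and $w \models (B, \sigma(s))$,} \\
    A \to B \parallel C & \text{and $w \models (B,s)$ and $w \models (C,s)$, or} \\
    A \to B \,; C & \text{and $w = uv$ with $u \models (B,s)$ and $v \models (C,s)$.}
\end{array}
\]
\end{definition}

In $B \,; C$ both procedures start from the same stack. Two facts follow by
induction on the definition. First, $\models$ is \emph{monotone}: if
$u \models (A,s)$ and $u \sqsubseteq w$ then $w \models (A,s)$. Second, signals
that are not read by $A$ or any procedure it calls can be deleted from $w$
without affecting $w \models (A,s)$.

We nest these constructs freely. Several productions for a name give a choice,
$\rew_{a \to a}$ tests the top character, and $\push^1_1$ followed by a rewrite
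pushes any character. Names can store finite data. In particular, a procedure can
\emph{scan} the top order-$1$ stack, running a finite automaton on it while
popping. A scan reads no signals, so its success does not depend on $w$.

Now fix $n, j \geq 1$ and $k \geq 2$, and put
\[
    h = n + j, \qquad N_i = \exp_{i-1}(k), \qquad
    W = a_1^{N_1 - 1} b_1^{N_1 - 1} \cdots
        a_{j+1}^{N_{j+1} - 1} b_{j+1}^{N_{j+1} - 1} \ ,
\]
where $\Gamma$ consists of the $2(j+1)$ distinct signals $a_i, b_i$. The
following lemma is proved in Appendix~\ref{sec:implement}.

\begin{lemma}[Implementation] \label{lem:implement}
There is a constant $c$, depending only on $j$, with the following property. From
$k$ and a reader program with a procedure $\pr{Main}$, one can build, in time
polynomial in $k$ and the size of the program, an order-$n$ GASTRS with global
state such that
\begin{enumerate}
\item every run from the initial configuration has at most $\exp_j(k)^c$
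    changes, and
\item the global state $\mathit{goal}$ is reachable iff
    $W \models (\pr{Main}, \bot_n)$.
\end{enumerate}
Its forks and joins have arity two, and it uses collapse only if the program
does. When $j = 1$ it is single-writer and has six global states.
\end{lemma}

\subsection{Blocks}

We use pairwise disjoint alphabets $\Sigma_1, \ldots, \Sigma_h$ and
$\Sigma_{h+1} = \{\#\}$. The characters of $\Sigma_i$ have \emph{level} $i$. For
$i < h$, the alphabet $\Sigma_i$ is a copy of $\{0,1\}^2$. We let
$\Sigma_h = \Lambda^2$, where $\Lambda$ will be used to write Turing machine
configurations. Thus, for $i \leq h$, a word over $\Sigma_i$ has a first and a
second \emph{track}.

\begin{definition}[Blocks]
A \emph{$1$-block} is a word $c_0 \cdots c_{N_1 - 1}$ over $\Sigma_1$. For
$2 \leq i \leq h$, an \emph{$i$-block} is a word
\[
    c_0 B_0 \; c_1 B_1 \cdots c_{N_i - 1} B_{N_i - 1}
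\]
with $c_x \in \Sigma_i$. In both cases the $c_x$ are the \emph{cells} of the
block, and the tracks of the block are those of $c_0 \cdots c_{N_i - 1}$. The
\emph{address} $B_x$ is the $(i-1)$-block whose tracks are $x$ and
$x + 1 \bmod N_i$, in binary with the least significant bit first.
\end{definition}

A block is determined by its cells. We write $X[x]$ for cell $x$ of $X$. A stack
\emph{begins with} an $i$-block $X$ if its top order-$1$ stack starts with $X$
followed by a character of level greater than $i$.

Working at level $i$, we use the following abbreviations. The test $\kw{cell}$
holds when the top character has level $i$. The prefix $\kw{next}$ applies
$\pop_1$ once, and then continues until the top character has level at least $i$.
It moves from one cell to the next, or from the last cell to the character
following the block. The procedure
\[
    \pr{Each}(P) \to P \parallel
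    \kw{next} . (\kw{if}\ \kw{cell}\ \kw{then}\ \pr{Each}(P)\ \kw{else}\ \kw{skip})
\]
succeeds on $w$ iff $P$ succeeds on $w$ from every cell.

Finally we define \emph{jumps}, which lead from one block to another. The jump
$J_1$ pops characters up to and including the first one of level greater than
$i$. For $2 \leq l \leq n$, the jump $J_l$ is $\pop_l$ followed by $\pop_1$. If
$s$ begins with an $i$-block, then a jump from any cell of this block has the
same result $J_l(s)$.

\subsection{Comparing Blocks}

\begin{lemma}[Comparison] \label{lem:cmp}
Let $1 \leq i \leq h$ and $1 \leq l \leq n$ with $i + l \leq h + 1$, and let
$R \subseteq \Sigma_i \times \Sigma_i$. There is a procedure $\pr{Cmp}(i,l,R)$,
independent of $k$, such that whenever $s$ begins with an $i$-block $X$ and
$J_l(s)$ begins with an $i$-block $Y$,
\[
    W \models (\pr{Cmp}(i,l,R), s)
    \quad \text{iff} \quad
    (X[x], Y[x]) \in R \text{ for all } x < N_i \ .
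\]
\end{lemma}

\begin{proof}
The proof is by induction on $i$. Let $s_x$ be the result of popping $s$ down to
cell $x$ of $X$, so $s_0 = s$.

\emph{The case $i \leq j + 1$.} Write $N, a, b$ for $N_i, a_i, b_i$. We let
$\pr{Cmp}(i,l,R)$ be the procedure $\pr{Walk}$ below. Here $\gamma$ ranges over
$\{a,b\}$ and $c$ over $\Sigma_i$, the top character is called $\kw{top}$, and a
conditional without $\kw{else}$ fails when its test does.
\[
\begin{array}{lcl}
\pr{Pay}_\gamma &\to& \kw{next} . (\kw{if}\ \kw{cell}\ \kw{then}\
    (\kw{read}\ \gamma \,; \pr{Pay}_\gamma)\ \kw{else}\ \kw{skip}) \\
\pr{Seek}_c &\to& \kw{if}\ (c, \kw{top}) \in R\ \kw{then}\ \pr{Pay}_b \\
\pr{Seek}_c &\to& \kw{next} . (\kw{if}\ \kw{cell}\ \kw{then}\
    (\kw{read}\ a \,; \pr{Seek}_c)) \\
\pr{Probe} &\to& \kw{if}\ \kw{top} = c\ \kw{then}\
    (\pr{Pay}_a \,; (J_l . \pr{Seek}_c)) \\
\pr{Walk} &\to& \pr{Probe} \parallel \kw{next} . (\kw{if}\ \kw{cell}\ \kw{then}\
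    (\pr{Walk} \,; \kw{read}\ b)\ \kw{else}\ \kw{skip})
\end{array}
\]
From cell $x$ of a block, $\pr{Pay}_\gamma$ succeeds on $w$ iff
$\gamma^{N-1-x} \sqsubseteq w$. From cell $0$ of $Y$, therefore, $\pr{Seek}_c$
succeeds on $w$ iff $a^y b^{N-1-y} \sqsubseteq w$ for some $y < N$ with
$(c, Y[y]) \in R$. It follows that
\begin{equation} \label{eq:probe}
    w \models (\pr{Probe}, s_x)
    \quad \text{iff} \quad
    \exists y < N . \ (X[x], Y[y]) \in R \ \land\
    a^{N-1-x+y} \, b^{N-1-y} \sqsubseteq w \ .
\end{equation}
Let $w_x = a^{N-1} b^{N-1-x}$. When $w = w_x$, the subword condition
in~(\ref{eq:probe}) says that $y \leq x$, by counting $a$s, and that $y \geq x$,
by counting $b$s. Hence $w_x \models (\pr{Probe}, s_x)$ iff $(X[x], Y[x]) \in R$.

For $x < N - 1$ we have $w_x = w_{x+1} b$. If $w_x = uv$ and $b$ occurs in $v$,
then $u$ is a prefix of $w_{x+1}$. By monotonicity, $\pr{Walk} \,; \kw{read}\ b$
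thus succeeds on $w_x$ iff $\pr{Walk}$ succeeds on $w_{x+1}$ from the same stack.
We obtain
\[
    w_x \models (\pr{Walk}, s_x)
    \quad \text{iff} \quad
    (X[x], Y[x]) \in R \ \land\
    \big( x = N-1 \ \lor\ w_{x+1} \models (\pr{Walk}, s_{x+1}) \big) \ .
\]
So $w_0 \models (\pr{Walk}, s)$ iff $R$ holds at every position. The procedures
read only $a$ and $b$, and deleting the other signals from $W$ leaves $w_0$. This
completes the first case.

\emph{The case $i > j + 1$.} Here $l \leq h + 1 - i \leq n - 1$, so $\push_{l+1}$
is available and the induction hypothesis applies to $(i-1, l+1)$. We let
$\pr{Cmp}(i,l,R)$ be $\pr{Each}(P)$, where $P$ acts as follows from $s_x$.
\begin{enumerate}
\item Remember the top character $X[x]$. Apply $\push_{l+1}$ and then $J_l$.
\item Move by $\kw{next}$ to any cell $y$ of $Y$, and check that
    $(X[x], Y[y]) \in R$.
\item Apply $\pop_1$ and call $\pr{Cmp}(i-1, l+1, {=})$.
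\end{enumerate}
After the $\push_{l+1}$, and until the call, $P$ alters only the new copy of the
topmost order-$l$ stack. At the call, the stack therefore begins with the address
$B_y$, and $J_{l+1}$ leads to $\pop_1(s_x)$, which begins with $B_x$. By
induction the call succeeds on $W$ iff $x = y$. Hence $W \models (P, s_x)$ iff
$(X[x], Y[x]) \in R$, as required.
\end{proof}

\subsubsection*{Intuition of the Comparison}

To reach $Y$, a probe has to pop $X$, and in doing so it forgets $x$. It is
reminded of $x$ in two ways. It starts its search late, having already spent
$N-1-x$ of the $a$s, so it cannot go beyond cell $x$. It must also finish early,
since $x$ of its ancestors are each waiting to read a $b$ after a join, so it
cannot stop before cell $x$. A successful probe needs every signal in between,
which is why missed signals do no harm.

\subsection{Checking Blocks}

\begin{lemma}[Block Test] \label{lem:blk}
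For $1 \leq i \leq h$ there is a procedure $\pr{Blk}_i$ of size $O(k)$ such that,
for all $s$ whose top order-$1$ stack is a word over
$\Sigma_1 \cup \cdots \cup \Sigma_{h+1}$ ending in $\#$, we have
$W \models (\pr{Blk}_i, s)$ iff $s$ begins with an $i$-block.
\end{lemma}

\begin{proof}
For $i = 1$ we use a scan that counts to $k$. Let $i \geq 2$. We first test that
the top character has level $i$. The longest prefix of the top order-$1$ stack
with no character of level above $i$ then has the form
$c_0 U_0 \cdots c_{m-1} U_{m-1}$, where each $c_x$ has level $i$ and each $U_x$
contains only lower levels. We run three checks in parallel, so each is evaluated
on the whole of $W$.
\begin{enumerate}
\item Each $U_x$ is an $(i-1)$-block. This is
    $\pr{Each}(\pop_1 . \pr{Blk}_{i-1})$.
\item In each $U_x$, the second track is the cyclic binary increment of the
    first. The first track of $U_0$ is all zeros, and that of $U_x$ is all ones
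    iff $x = m-1$. This is a scan of constant size.
\item From each $c_x$, either $\kw{next}$ leads to a character of level above
    $i$, or $\pop_1 . \pr{Cmp}(i-1, 1, R)$ succeeds. Here $R$ says that the
    second track of its left argument equals the first track of its right
    argument.
\end{enumerate}
The first check is correct by induction. If it succeeds, Lemma~\ref{lem:cmp}
applies to $U_x$ and $U_{x+1}$ for each $x < m-1$. The other checks then say
exactly that $U_x = B_x$ for all $x$ and that $m = N_i$.
\end{proof}

\subsection{Simulating a Turing Machine}

We use the theorem of Chandra, Kozen and Stockmeyer~\cite{CKS81} that alternating
space $S$ equals deterministic time $2^{O(S)}$, for $S$ at least linear. Fix an
alternating one-tape machine $M$. We assume that each state is accepting,
rejecting, existential or universal, and that in the last two cases a
configuration has exactly two successors. Configurations are words over an
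alphabet $\Lambda$ of tape symbols and of pairs of a state and a tape symbol.

\begin{proposition}[Simulation] \label{prop:sim}
Suppose the input $z$, and all computations of $M$ on it, fit in
$N_h = \exp_{n+j-1}(k)$ tape cells. In time $\poly(|z| + k)$ one can build a
reader program without collapse such that $W \models (\pr{Main}, \bot_n)$ iff $M$
accepts $z$.
\end{proposition}

\begin{proof}
The stack will hold $h$-blocks separated by $\#$. The first track of a block is a
configuration and the second is its predecessor. We use three kinds of scan of
the top block.
\begin{itemize}
\item $\pr{Init}$ checks that the first track is the initial configuration on
    $z$, padded with blanks.
\item $\pr{State}_q$ checks that the state in the first track is $q$.
\item $\pr{Succ}_e$, for $e \in \{1,2\}$, checks that the first track is the
    $e$th successor of the second, assuming that the second is a configuration.
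\end{itemize}
The first has size $O(|z|)$ and the others have constant size. Let the prefix
$\kw{guess}$ push an arbitrary word over $\Sigma_1 \cup \cdots \cup \Sigma_h$. Let
$R'$ say that the second track of its left argument equals the first track of its
right argument. The program is
\[
\begin{array}{lcll}
\pr{Main} &\to& \kw{guess} . (\pr{Blk}_h \parallel \pr{Init} \parallel \pr{Acc}) & \\
\pr{Acc} &\to& \pr{State}_q & q \text{ accepting} \\
\pr{Acc} &\to& \pr{State}_q \parallel \pr{Step}_e
    & q \text{ existential},\ e \in \{1,2\} \\
\pr{Acc} &\to& \pr{State}_q \parallel \pr{Step}_1 \parallel \pr{Step}_2
    & q \text{ universal} \\
\pr{Step}_e &\to& \multicolumn{2}{l}{(\kw{push}\ \#) . \kw{guess} .
    (\pr{Blk}_h \parallel \pr{Cmp}(h,1,R') \parallel \pr{Succ}_e \parallel \pr{Acc}) \ .}
\end{array}
\]
Suppose $s$ begins with an $h$-block whose first track is a configuration $C$
reachable on $z$. Consider a word guessed by $\pr{Step}_e$ from $s$. By
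Lemmas~\ref{lem:blk} and~\ref{lem:cmp}, the first three parallel components all
succeed on $W$ iff this word is the $h$-block whose second track is $C$ and whose
first track is the $e$th successor of $C$.

Hence $W \models (\pr{Acc}, s)$ iff $M$ accepts from $C$. One direction is by
induction on the derivation of $\models$, and the other is by induction on the
accepting computation tree. Finally, $\pr{Blk}_h$ and $\pr{Init}$ succeed in
$\pr{Main}$ exactly when the guess is an $h$-block with the initial configuration
on its first track.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A language in $(n+j)$-EXPTIME is accepted by an alternating machine in space
$\exp_{n+j-1}(k)$, with $k$ polynomial in the length of the input. Apply
Proposition~\ref{prop:sim} and then Lemma~\ref{lem:implement}. Since
$\exp_j(k)^c \leq \exp_j(ck)$, every run respects the bound $\iota = \exp_j(ck)$.
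\end{proof}

By taking $j$ large we make the system very small in comparison with the bound.
This isolates the cost of the bound itself.

\begin{corollary}[Dependence on the Bound] \label{cor:param}
Let $n \geq 1$ and let $f$ be an elementary function. No algorithm solves the
order-$n$ decision problem in time $f(|I|) \cdot \exp_n(\iota^{o(1)})$.
\end{corollary}

\begin{proof}
Choose $j \geq 1$ such that $f$ is eventually bounded by $\exp_{j-1}$. For an
input $z$, put $k = |z|$ and $N = \exp_j(k)$. By the time hierarchy theorem, some
language is decidable in time $\exp_n(N)$ but not in time $\exp_n(\sqrt{N})$.
By~\cite{CKS81} and tape compression, an alternating machine accepts it in space
$\exp_{n-1}(N) = \exp_{n+j-1}(k)$.

Proposition~\ref{prop:sim} and Lemma~\ref{lem:implement} map $z$ to an equivalent
instance with $|I| = \poly(k)$ and $\iota = N^c$. For large $k$ we have
$f(|I|) \leq N$. The supposed algorithm would decide the language in time
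$\poly(N) \cdot \exp_n(N^{o(1)})$, which is eventually below $\exp_n(\sqrt{N})$.
\end{proof}

\section{The Upper Bound} \label{sec:upper}

\begin{theorem}[Upper Bound] \label{thm:upper}
For each $n \geq 1$, the order-$n$ global problem, and hence the decision
problem, can be solved in time $\exp_n(\poly(|I| + \iota))$.
\end{theorem}

Together with Theorem~\ref{thm:lower}, and the lower bound of~\cite{HP15} when
$j = 0$, this gives the exact complexity.

\begin{corollary}[Complexity of Context Bounding]
For $n \geq 1$ and $j \geq 0$, the order-$n$ decision problem with
$\iota = \exp_j(k)$ and $k$ in unary is $(n+j)$-EXPTIME-complete. The problem is
$n$-EXPTIME-complete for unary bounds and $(n+1)$-EXPTIME-complete for binary
bounds.
\end{corollary}

A \emph{history} is a sequence $g_0, \ldots, g_m$ of global states with
$m \leq \iota$, in which neighbours are distinct. Given a history, a \emph{timed
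rule} is a rule $(g_\tau, \theta, g_{\tau'})$ together with a \emph{start time}
$\tau$ and an \emph{end time} $\tau' \in \{\tau, \tau+1\}$. If $\tau' = \tau + 1$
we say that it \emph{makes change} $\tau'$. The next lemma lets each thread keep
its own clock.

\begin{lemma}[Scheduling] \label{lem:schedule}
Suppose $t$ is rewritten to $t'$ by the operations of a sequence of timed rules,
ignoring the global state. Suppose each of the changes $1, \ldots, m$ is made
exactly once, and that a step consuming a leaf never starts before the end time
of the step that produced it. Then $(g_0, t)$ reaches $(g_m, t')$ with $m$
changes.
\end{lemma}

\begin{proof}
Let the rank of a step be $\tau + \tau'$. Suppose a step is followed immediately
by one of smaller rank. Then the second consumes no leaf produced by the first.
The subtree resulting from the first and the subtree rewritten by the second
share no leaf, so they are disjoint. We may therefore swap the steps, without
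altering which step consumes which leaf.

Repeating this sorts the steps by rank. Exactly one step has each odd rank
$2\tau + 1 < 2m$, and it changes $g_\tau$ to $g_{\tau+1}$. The steps of rank
$2\tau$ require and preserve $g_\tau$. The sorted sequence is thus a run.
\end{proof}

\subsubsection*{The Algorithm}

We give each leaf a clock and a set of tokens, where token $\tau$ is the
obligation to make change $\tau$. Allowing all sets of tokens in the control
states would cost an extra exponential. However, any one run uses only a few
sets, and we can enumerate these before calling Theorem~\ref{thm:hp}.

Fix a history. A \emph{decorated state} is a triple $(p, \tau, X)$ with
$p \in \ctl$, $0 \leq \tau \leq m$ and $X \subseteq \{1, \ldots, m\}$. A
\emph{decorated operation} is obtained from a timed rule by giving its inputs the
time $\tau$ and pairwise disjoint sets, and its outputs the time $\tau'$ and
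pairwise disjoint sets. The union $X$ of the input sets and the union $Y$ of the
output sets must satisfy
\[
    X = Y \ \text{ if } \tau' = \tau,
    \qquad \text{and} \qquad
    X = Y \uplus \{\tau'\} \ \text{ otherwise.}
\]
The operation is \emph{plain} if $\tau' = \tau$ and at most one input and at most
one output have a non-empty set.

A \emph{plan} $\pi$ is a history together with a set $S$ of at most $2m$
decorated operations. It defines a GASTRS $\sys_\pi$ without global state. The
control states of $\sys_\pi$ are the decorated states whose set is empty or
occurs in $S$. Its operations are
\begin{itemize}
\item those in $S$,
\item all plain decorated operations over these control states, and
\item the \emph{waiting} operations
    $(p, \tau, X) \xrightarrow{\rew_{a \to a}} (p, \tau+1, X)$.
\end{itemize}
Its target $\ta_\pi$ accepts the trees whose sets are all empty and which are
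accepted by $\ta^0_{g_m}$ once the decorations are erased. To obtain it, for each
transition $q \leftarrow_{i/e} (p, r)$ of $\ta^0_{g_m}$ with $p \in \ctl$, we add
$q \leftarrow_{i/e} ((p,\tau,\emptyset), r)$ for all $\tau$.

An \emph{initial decoration} of a tree gives each leaf the time $0$ and a set
allowed by $\sys_\pi$, such that these sets are pairwise disjoint with union
$\{1, \ldots, m\}$. For each plan, the algorithm applies Theorem~\ref{thm:hp} to
$\sys_\pi$ and $\ta_\pi$, and collects the trees that have an accepted initial
decoration.

\subsubsection*{Correctness}

\begin{lemma}[Correctness of Plans] \label{lem:plans}
The configuration $(g,t)$ reaches the target with at most $\iota$ changes iff,
for some plan $\pi$ with $g_0 = g$, an initial decoration of $t$ reaches in
$\sys_\pi$ a tree accepted by $\ta_\pi$.
\end{lemma}

\begin{proof}
Take such a run of $\sys_\pi$. Each token is present once at the start, is never
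duplicated, and is absent at the end. A token disappears exactly when its change
is made, so each change is made once. Clocks never decrease. After erasing the
waiting steps and the decorations, Lemma~\ref{lem:schedule} gives the required
run.

Conversely, take a run from $(g,t)$ to the target, with history
$g_0, \ldots, g_m$. We assign sets to leaves by working backwards. The leaves of
the last tree receive $\emptyset$. At each step, the first consumed leaf receives
the union of the sets of the produced leaves, together with $\tau$ if the step is
the $\tau$th change. Any other consumed leaves receive $\emptyset$, and untouched
leaves keep their sets. In each configuration the sets are then pairwise
disjoint, and their union is the set of changes still to come. With the times at
which it occurs, each step becomes a decorated operation.

Let $S$ contain those that are not plain. Each is a change, or else a fork with
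at least two non-empty output sets. Count the leaves with a non-empty set, going
backwards from the end of the run. This number starts at zero and rises only at
changes, by at most one each time. It falls at every other step that is not
plain. Hence $|S| \leq 2m$. Moreover, a plain step creates no new non-empty set,
so every non-empty set that we assigned occurs in $S$.

Before each step, we insert waiting steps to bring the consumed leaves up to the
current time. The result is a run of $\sys_\pi$ from an initial decoration of
$t$ to a tree accepted by $\ta_\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L = |I| + \iota$. A plan can be written with $\poly(L)$ bits, and $\sys_\pi$
and $\ta_\pi$ have size $\poly(L)$. Let $\mathcal{A}_\pi$ be the automaton given
by Theorem~\ref{thm:hp}. A node of arity above $|I|$ can be neither joined nor
accepted by the target, so we consider only arities $e \leq |I|$.

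We build an automaton for the trees having an initial decoration accepted by
$\mathcal{A}_\pi$. Its states are a fresh copy of $\ctl$, for the leaves, and the
tuples $(q, X_1, \ldots, X_e)$. Here $q$ is a state of $\mathcal{A}_\pi$ and the
$X_i$ are pairwise disjoint sets of tokens, recording the tokens below each
child. The transitions are
\[
\begin{array}{ll}
    (q, X_1, \ldots, X_e) \leftarrow_{i/e} (p, r)
    & \text{if } q \leftarrow_{i/e} ((p, 0, X_i), r), \\
    (q, X_1, \ldots, X_e) \leftarrow_{i/e} ((q', Y_1, \ldots, Y_{e'}), r)
    & \text{if } q \leftarrow_{i/e} (q', r)
      \text{ and } X_i = Y_1 \cup \cdots \cup Y_{e'} .
\end{array}
\]
The final states are the pairs $(q, \{1, \ldots, m\})$ with $q$ final, and the
auxiliary automaton is unchanged. An accepting run is precisely an initial
decoration together with an accepting run of $\mathcal{A}_\pi$ on it.

For each $g$ we take the union of these automata over all plans with $g_0 = g$,
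keeping them disjoint except for the states in $\ctl$, which can label only
leaves. The answer is correct by Lemma~\ref{lem:plans}. The total time is
$2^{\poly(L)} \cdot \exp_n(\poly(L))$, which is $\exp_n(\poly(L))$.
\end{proof}

\section{Systems without Joins} \label{sec:nojoin}

The comparison in Lemma~\ref{lem:cmp} constrains both when a reader starts and
when it finishes. If there are no joins then nobody waits for a reader, and all
that matters is the latest time at which it can start. We show that this saves an
exponential.

\begin{theorem}[The Cost of Joins] \label{thm:nojoin}
Let $n \geq 2$. Consider the order-$n$ decision problem for single-writer systems
with simple targets and $\iota$ in binary. It is $(n+1)$-EXPTIME-complete in
general, and $n$-EXPTIME-complete for systems without joins.
\end{theorem}

The first statement follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
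The reduction from higher-order pushdown games in~\cite[Appendix D]{HP15} uses no
joins and no global state, and asks that all leaves be in a given set of control
states. Forking an idle writer at the start gives the hardness in the second
statement. It remains to prove the upper bound without joins.

\subsubsection*{Alternating Systems}

An \emph{alternating system} of order $n$ has a finite set of states and rules
$q \xrightarrow{\sigma} q'$ and $q \to (q_1, \ldots, q_e)$ with $e \geq 0$. A
\emph{derivation} is a finite tree in which each node $(q,s)$ has, according to
some rule, either the child $(q', \sigma(s))$ or the children
$(q_1, s), \ldots, (q_e, s)$. The system \emph{accepts} the roots of its
derivations. We can read the branching rules as forks or, when $e = 0$, as moves
to a final control state. Theorem~\ref{thm:hp} then decides acceptance of
$(q, \bot_n)$ in time $\exp_n$ of a polynomial in the size of the system.

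Take a single-writer instance without joins, with the simple target $(g_f, F)$.
Fix a history from $g_0$ to $g_m = g_f$. We define an alternating system
$\mathcal{A}$ with states $(p, \tau)$, for $p \in \ctl$ and $0 \leq \tau \leq m$.
Write $(p, \tau) \preceq (p, \tau')$ if $\tau = \tau'$, or if $p$ is a reader
state and $\tau \leq \tau'$.
\begin{itemize}
\item For each timed rule with input $p$, start time $\tau$ and end time $\tau'$,
    every $q \preceq (p, \tau)$ has a rule that performs the same stack operation
    or fork, and gives the outputs the time $\tau'$.
\item There is a rule $(p, \tau) \to ()$ whenever $p \in F$ and either $p$ is a
    reader state or $\tau = m$.
\end{itemize}
If $q \preceq q'$ then $q$ has all the rules of $q'$. Hence acceptance of
$(q', s)$ implies acceptance of $(q, s)$.

A run to the target with this history gives a derivation of $((p_0, 0), \bot_n)$,
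by stamping each leaf with the time at which it is produced. The writer's stamp
is always the current time, since it makes all the changes. Conversely, the
writer nodes of such a derivation form a single branch, which makes each of the
changes $1, \ldots, m$ once. No other node makes a change, so
Lemma~\ref{lem:schedule} gives a run to the target.

\subsubsection*{Reducing the Order}

We remove one order by guessing, at each $\push_n$, the states in which the
current stack will be uncovered again. Usually this requires arbitrary sets of
states. Here we need only the latest time for each control state.

A \emph{claim} is a set $K$ of states of $\mathcal{A}$ containing at most one
pair $(p, \tau)$ for each $p$. It \emph{covers} $q$ if $q \preceq q'$ for some
$q' \in K$. There are $(m+2)^{|\ctl|}$ claims.

The alternating system $\mathcal{B}$ has order $n-1$. Its states are the pairs
$(q, K)$, and each of its stack characters stores a claim as well as a character
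of $\Sigma$. The initial character $\#$ stores $\emptyset$. From $(q,K)$, it
treats the rules of $\mathcal{A}$ as follows, using intermediate states where
needed.
\begin{enumerate}
\item For $q \to (q_1, \ldots, q_e)$, it branches to
    $(q_1, K), \ldots, (q_e, K)$.
\item For $q \xrightarrow{\sigma} q'$ with $\sigma$ a rewrite or an operation of
    order below $n$, it applies $\sigma$ and moves to $(q', K)$. A rewrite keeps
    the stored claim, and a character created by $\push^l_1$ stores $\emptyset$.
\item For $q \xrightarrow{\push^n_1} q'$, it pushes an unannotated copy of the
    top character, stores $K$ in it, and moves to $(q', K)$.
\item For $q \xrightarrow{\pop_n} q'$, it accepts if $K$ covers $q'$. For
    $q \xrightarrow{\col_n} q'$, it accepts if the claim stored in the top
    character covers $q'$.
\item For $q \xrightarrow{\push_n} q'$, it chooses a claim $K'$ and branches to
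    $(q', K')$ and to $(q'', K)$ for all $q'' \in K'$.
\end{enumerate}

\begin{lemma}[Order Reduction] \label{lem:reduce}
Let $q_0 = (p_0, 0)$. Then $\mathcal{A}$ accepts $(q_0, \bot_n)$ iff
$\mathcal{B}$ accepts $((q_0, \emptyset), \bot_{n-1})$.
\end{lemma}

The proof is in Appendix~\ref{sec:reduce}. The size of $\mathcal{B}$ is
$(\iota + 2)^{\poly(|I|)}$, which is singly exponential when $\iota$ is in
binary. Since $\mathcal{B}$ has order $n - 1 \geq 1$, we can decide its
acceptance in $n$-fold exponential time. There are doubly exponentially many
histories to try, and $n \geq 2$. This completes the proof of
Theorem~\ref{thm:nojoin}.

\section{Conclusions and Future Work}

Context-bounded reachability for order-$n$ annotated stack trees can be solved in
time $n$-fold exponential in a polynomial of the input size and the bound. The
height of this tower in the bound cannot be lowered, even at the price of an
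elementary factor in the size of the system. The reason is that joins allow
threads that only read to make exact comparisons.

Theorem~\ref{thm:nojoin} assumes a single writer, a simple target and $n \geq 2$.
We have not determined the complexity of binary bounds for join-free systems
without these assumptions. With many writers, a claim would have to describe the
returns of up to $\iota$ writing branches, and our count of claims no longer
applies.

\appendix

\section{Implementation of Reader Programs} \label{sec:implement}

We prove Lemma~\ref{lem:implement}. Write $W = \gamma_1 \cdots \gamma_\ell$, and
note that $\ell \leq 2(j+1)\exp_j(k)$. The global states are $\mathit{goal}$ and
the pairs in $(\Gamma \cup \{0\}) \times Z$, for a finite set $Z$. The first
component is the \emph{display}, which is initially $0$. The second is used only
by the broadcaster. We write $p \to p'$ for a move that leaves the stack
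unchanged, implemented by $\rew_{a \to a}$ for all $a$.

\subsection{The Broadcaster}

The broadcaster is deterministic. It starts from a leaf
$(\mathit{begin}, \bot_n)$, takes the display through
\[
    0, \gamma_1, 0, \gamma_2, 0, \ldots, \gamma_\ell, 0 \ ,
\]
and stops as a single leaf in state $\mathit{end}$. We call the period after
$\gamma_i$ during which $0$ is displayed \emph{pause $i$}. The initial period is
pause $0$.

When $j = 1$ the broadcaster is one thread and $Z$ is a singleton. It emits
$a_1^{k-1} b_1^{k-1}$ using its control states. To emit $\gamma^{2^k - 1}$ it
pushes a character $D_k$ and repeats the following until it sees $\#$. A top
character $D_0$ is popped. A top character $D_i$ with $i > 0$ is replaced by
$D_{i-1} D_{i-1}$, and one $\gamma$ is emitted. The global states are $0$, the
four signals, and $\mathit{goal}$.

For $j \geq 2$, take a deterministic one-tape Turing machine with $O(k)$ states
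that prints $W$ in $\poly(\ell)$ steps. The broadcaster forks two threads, whose
top order-$1$ stacks hold the tape on either side of the head. The component in
$Z$ holds the state of the machine, the scanned symbol, and the next action, and
it names the thread that is to perform that action. Each step of the machine
takes a constant number of steps of the system. When the machine halts, the two
threads join in state $\mathit{end}$.

In both cases the broadcaster takes fewer than $\exp_j(k)^c$ steps, for some $c$
depending only on $j$.

\subsection{The Readers}

The reader states are the procedure names, $\mathit{seen}$, $\mathit{done}$, and
a state $\mathit{wait}_C$ for each name $C$. Productions are translated as
follows.
\[
\begin{array}{lll}
    A \to \kw{skip} & \quad A \to \mathit{done} & \\
    A \to \kw{read}\ \gamma & \quad A \to \mathit{seen}
        & \mathit{seen} \to \mathit{done} \\
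    A \to \sigma . B & \quad A \xrightarrow{\sigma} B & \\
    A \to B \parallel C & \quad A \fork (B, C)
        & (\mathit{done}, \mathit{done}) \join \mathit{done} \\
    A \to B \,; C & \quad A \fork (B, \mathit{wait}_C)
        & (\mathit{done}, \mathit{wait}_C) \join C
\end{array}
\]
The move $A \to \mathit{seen}$ is enabled exactly when $\gamma$ is displayed. All
other operations are enabled exactly when $0$ is displayed. None of them changes
the global state.

We complete the system with the initial fork
$p_0 \fork (\mathit{begin}, \pr{Main})$ and a join
$(\mathit{end}, \mathit{done}) \join p_f$ that sets the global state to
$\mathit{goal}$. This join is the only change not made by the broadcaster, which
gives the first part of the lemma. When $j = 1$, taking $p_0$, $p_f$ and the
states of the broadcaster as writer states makes the system single-writer.

\subsection{Correctness}

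Write $W(i,i')$ for $\gamma_{i+1} \cdots \gamma_{i'}$.

First, suppose a node becomes a leaf $(A,s)$ in pause $i$, and next becomes a
leaf in state $\mathit{done}$ in pause $i'$. We show $W(i,i') \models (A,s)$ by
induction on the number of steps taken in its subtree in between. Consider the
production used by the first of these steps.
\begin{itemize}
\item The case of $\kw{skip}$ is immediate.
\item For $\kw{read}\ \gamma$, the signal $\gamma$ was displayed between the two
    pauses.
\item For $\sigma . B$, we use the induction hypothesis and monotonicity.
\item For $B \parallel C$, the only applicable join requires both children to
    reach $\mathit{done}$. They do so between pauses $i$ and $i'$, and we again
    use the induction hypothesis and monotonicity.
\item For $B \,; C$, the child $\mathit{wait}_C$ cannot move. The other child
    therefore reaches $\mathit{done}$, and a join in some pause $i''$ turns the
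    node into the leaf $(C,s)$. By induction and monotonicity,
    $W(i,i'') \models (B,s)$ and $W(i'',i') \models (C,s)$.
\end{itemize}
If $\mathit{goal}$ is reached, then the leaf $(\pr{Main}, \bot_n)$ has reached
$\mathit{done}$. By monotonicity, $W \models (\pr{Main}, \bot_n)$.

Conversely, suppose $W(i,i') \models (A,s)$. We show that some sequence of steps
takes a leaf $(A,s)$ to a leaf in state $\mathit{done}$, where each step is
assigned a period of the display that enables it. These periods are in
non-decreasing order and lie between pauses $i$ and $i'$ inclusive. The proof is
by induction on the derivation of $\models$.
\begin{itemize}
\item For $\kw{skip}$ and $\sigma . B$, we take the first step in pause $i$, and
    in the second case continue by induction.
\item For $\kw{read}\ \gamma$, we use an occurrence of $\gamma$ in $W(i,i')$ and
    the pause that follows it.
\item For $B \parallel C$, we fork in pause $i$, merge the sequences of the two
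    children according to their periods, and join in pause $i'$.
\item For $B \,; C$ with the factorisation $W(i,i'') \, W(i'',i')$, we fork in
    pause $i$, run $B$, join in pause $i''$, and then run $C$.
\end{itemize}
The readers never affect the broadcaster. Hence, if
$W \models (\pr{Main}, \bot_n)$, we can insert these steps into its run and
finish with the join that sets $\mathit{goal}$. \qed

\section{Correctness of the Order Reduction} \label{sec:reduce}

We prove Lemma~\ref{lem:reduce}. In a stack $v :_n s$ of $\mathcal{A}$, we call
$s$ the \emph{tail}. It may be empty. A stack of $\mathcal{B}$ \emph{represents}
$v$ if it is obtained by removing each outermost order-$n$ annotation in $v$,
including those inside annotations of lower order, and storing a claim in the
character that carried it. All other characters store $\emptyset$. Rewrites and
operations of order below $n$ are defined on $v$ iff they are defined on its
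representation. They preserve the correspondence between annotations and stored
claims.

\subsection{Soundness}

A claim $K$ is \emph{valid} for $s$ if $\mathcal{A}$ accepts $(q, s)$ for all
$q \in K$. In that case it accepts $(q,s)$ for all $q$ covered by $K$. Only
$\emptyset$ is valid for the empty stack.

Suppose $\mathcal{B}$ accepts $((q,K), u)$. Suppose also that $u$ represents $v$,
that each stored claim is valid for the annotation it replaces, and that $K$ is
valid for $s$. We show that $\mathcal{A}$ accepts $(q, v :_n s)$, by induction on
the derivation in $\mathcal{B}$. The cases are numbered as in the definition of
$\mathcal{B}$.

Cases 1 and 2 follow directly from the induction hypothesis. So does case 3,
since the new annotation is $s$ and the claim stored for it is $K$. In case 4, the
state $q'$ is covered by a claim that is valid for the stack produced by $\pop_n$
or $\col_n$, so $\mathcal{A}$ accepts that stack from $q'$.

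In case 5, the induction hypothesis for the branches $(q'', K)$ shows that $K'$
is valid for $v :_n s$. We can then apply it to the branch $(q', K')$ with the
tail $v :_n s$. This shows that $\mathcal{A}$ accepts $(q', v :_n v :_n s)$, and
hence $(q, v :_n s)$.

Taking $K = \emptyset$, $v = \bot_{n-1}$ and $s$ empty gives one direction of the
lemma.

\subsection{Completeness}

Fix a derivation of $(q_0, \bot_n)$ in $\mathcal{A}$. When a node $\nu$ applies
$\push_n$, its stack becomes the tail of its child. We label this tail with
$\nu$. A tail keeps its label when it is buried by further pushes, and when it is
copied into an annotation by $\push^n_1$. The initial empty tail has a dummy
label, whose claim will be $\emptyset$. In this way every tail and every
order-$n$ annotation in the derivation is labelled.

A \emph{return to $\nu$} is a node obtained by a $\pop_n$ that uncovers a tail
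labelled $\nu$, or by a $\col_n$ on an annotation labelled $\nu$. A return to
$\nu$ is a proper descendant of $\nu$. It has the same stack as $\nu$, with the
same labels inside. These labels were created strictly above $\nu$, so the label
$\nu$ does not occur at or below the return. Consequently, each branch contains
at most one return to $\nu$. Since the writer nodes lie on one branch, at most
one return to $\nu$ has a writer state.

For each $p$ that occurs in a return to $\nu$, let $K_\nu$ contain $(p, \tau)$,
where $\tau$ is the largest time of such a return. Then $K_\nu$ is a claim, and
each of its elements is the state of a return to $\nu$. It also covers the state
of every return to $\nu$. For readers this is by the choice of $\tau$, and for
the writer it is because there is at most one return.

Consider a node $(q, v :_n s)$ whose tail is labelled $\mu$. Let $\hat{v}$
represent $v$ by replacing each annotation labelled $\nu$ with $K_\nu$. We show
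that $\mathcal{B}$ accepts $((q, K_\mu), \hat{v})$, by induction on the height of
the derivation below the node.

In cases 1, 2 and 3, the corresponding move of $\mathcal{B}$ leads to the
configurations associated with the children of the node. In case 4, the child is
a return to the label of the tail or of the annotation, so the relevant claim
covers its state.

In case 5, let $\nu$ be the node itself and choose $K' = K_\nu$. The branch
$(q', K_\nu)$ is accepted, by the induction hypothesis for the child of $\nu$.
Each $q'' \in K_\nu$ is the state of a return to $\nu$. This return is a proper
descendant of $\nu$ with the same labelled stack, so $((q'', K_\mu), \hat{v})$ is
also accepted by induction.

At the root we obtain that $\mathcal{B}$ accepts
$((q_0, \emptyset), \bot_{n-1})$. \qed

\end{document}
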